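\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}

\begin{document}

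\title[A sharp threshold for posterior consistency]{A Sharp Threshold for Exponential Continuity and Bayesian Posterior Consistency on Hypermixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study generalized Bayesian posteriors over compact, weakly continuous families of stationary processes that are hypermixing with common coefficients $(\alpha,\beta,\gamma)$. Su and Mukherjee state that such a family is always exponentially continuous, so that the posterior concentrates on the minimizers of the free energy. We show that this is false, and we find the threshold at which it becomes true. Assume that $\alpha-1$ and $\gamma$ have exponential decay rates in $[0,\infty]$, and let $\kappa$ be the rate of $\alpha-1$. Exponential continuity and consistency hold for all such families, all ergodic observations and all regular local losses with values in $[0,b]$ if and only if $b\le\kappa$ or $\sum_\ell(\beta(\ell)-1)/\log(e/\gamma(\ell))<\infty$. When both conditions fail, we construct a family indexed by $[0,1]$ whose free energy is minimized only at $0$, while the posterior from the uniform prior converges to the point mass at $1$. The results hold in discrete and in continuous time. The positive half includes uniformly hypercontractive Markov families.
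\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how much mixing a family of stochastic processes must have for generalized Bayesian inference over it to be consistent. The ingredients are observations $y$ from an ergodic system, stationary models $\mu_\theta$ indexed by a compact space $\Theta$, a prior, and a bounded loss $L$. The posterior weights $\theta$ by a partition function $\Z_t^\theta(y)$, whose exponential decay rate $V(\theta)$ we call the free energy. Consistency means that the posterior concentrates near the minimizers of $V$.

Su and Mukherjee \cite{SM} reduce consistency to \emph{exponential continuity}: the decay rate of $\Z_t^{\theta_t}(y)$ should be $V(\theta)$ whenever $\theta_t\to\theta$. Their main application is to hypermixing processes. These are defined by a H\"older-type inequality \eqref{H1} with exponent $\alpha(\ell)$ and a covariance inequality \eqref{H2} with coefficients $\beta(\ell),\gamma(\ell)$, where $\ell$ is a separation in time. Proposition 5.13 of \cite{SM} states that weak continuity of $\theta\mapsto\mu_\theta$, together with a locally uniform bound on $\alpha$ at one separation, implies exponential continuity.

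We show that this statement fails even when all three coefficients are common to the family and $\alpha-1$ decays exponentially. We also determine what can be proved in its place. Suppose that $\alpha(\ell)-1=e^{-\kappa\ell+o(\ell)}$, that $\gamma$ also has an exponential rate (possibly zero), and that the loss takes values in $[0,b]$. Then the coefficients guarantee exponential continuity, or consistency, exactly when
\[
 b\le\kappa\qquad\text{or}\qquad\sum_{\ell\ge1}\frac{\beta(\ell)-1}{\log(e/\gamma(\ell))}<\infty .
\]
If a $[0,1]$-valued loss is multiplied by a learning rate, then $b$ is that learning rate. Thus, when the series diverges, there is a critical learning rate, and it equals the mixing rate $\kappa$.

The counterexample is a random covering of the line by intervals, conditioned to leave a small fraction of every long window uncovered. The constraint is introduced gradually over many scales, so that \eqref{H1} and \eqref{H2} continue to hold. As these scales move to infinity, the process converges weakly to the unconditioned one, but its free energy stays higher by a fixed amount.

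\subsection{Connections to previous work}

Exponential continuity was introduced by Dinwoodie and Zabell \cite{DiZ} for large deviations of mixtures, and Wu \cite{Wu} treats mixtures of i.i.d.\ processes. Consistency for Gibbs processes whose potentials vary continuously in H\"older norm is due to McGoff, Mukherjee and Nobel \cite{MMN}. Shalizi \cite{Sh} and Mildner \cite{Mi} study concentration relative to the essential infimum of the limiting loss under the prior, and \cite{Mi} gives a counterexample to the contraction rates in \cite{Sh}. Our example shows that uniform hypermixing does not force this essential infimum to equal the minimum.

Hypermixing comes from Chiyonobu and Kusuoka \cite{CK}, who prove a process-level large deviation principle under it; see also \cite{DS}. The closest earlier results on mixing rates are those of Bryc \cite{Br} and Bryc and Dembo \cite{BD}. They prove large deviation principles for a single process under superexponential $\phi$-mixing or strong mixing, and under a form of \eqref{H2} with an extra logarithmic factor (see also \cite[Section 6.4]{DZ}). Our proof that a convergent series suffices is a uniform and quenched version of their approximate subadditivity argument, which goes back to Hammersley \cite{Ha}. The counterexamples in \cite{BD} have no large deviation principle, so they are not hypermixing. To our knowledge, the threshold $b=\kappa$ and the necessity of the two alternatives are new.

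Several of our tools have known antecedents. Cantor-like systems of blocks are used in \cite{MPR}, and gapped subadditivity for a fixed measure appears in \cite{Ra} and \cite[Appendix C]{SM}. Our constraint is a continuum analogue of Stanley's bounded density shifts \cite{St}, which Pavlov \cite{Pa} uses as examples of non-uniform specification. Exchanging parts of two independent samples is the idea behind van den Berg's uniqueness criterion \cite{vdB}. The induction in Appendix \ref{app} resembles the proof of the Lov\'asz local lemma.

\subsection{Overview}

Section \ref{sec:setting} fixes the setting and states the results. Section \ref{sec:positive} proves the sufficient conditions and applies them to Markov processes. Section \ref{sec:example} constructs the counterexample, and Section \ref{sec:discussion} discusses its scope. One inequality is proved in Appendix \ref{app}.

\section{The setting}\label{sec:setting}

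We work in the framework of \cite{SM}. The time set $\T$ is $\N=\{0,1,\dots\}$ or $[0,\infty)$, and all results hold for either choice. When $\T=\N$, a time integral over $[u,u')$ denotes the corresponding sum.

\subsection{Observed system and model processes}

An \emph{observed system} is a Polish space $\cY$ with a semigroup $(\Psi^t)_{t\in\T}$ of measurable maps and an ergodic invariant probability measure $\nu$. In continuous time, the action is assumed jointly continuous. The models $\mu_\theta$ are probability measures on $\cX=C(\T,\mathcal S)$, with $\mathcal S$ Polish, that are invariant under the shifts $\Phi^t$. The parameter space $\Theta$ is a compact metric space.

Let $\F_I$ be the $\sigma$-algebra generated by the coordinates in an interval $I$. Functions on $\cX$ are \emph{$\ell$-separated} if they are measurable with respect to $\F_{I_1},\F_{I_2},\dots$, respectively, for intervals at mutual distance at least $\ell$.

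\begin{definition}
A \emph{profile} is a triple of non-increasing functions $\alpha,\beta:[0,\infty)\to[1,\infty)$ and $\gamma:[0,\infty)\to[0,1]$ such that $\alpha(\ell)\to1$, $\beta(\ell)-1=O(1/\ell)$ and $\gamma(\ell)\to0$. A family $\{\mu_\theta\}$ \emph{has this profile} if $\theta\mapsto\mu_\theta$ is weakly continuous and there is $\ell_0$, independent of $\theta$, such that under every $\mu_\theta$, for all $\ell>\ell_0$ and all $\ell$-separated functions,
\begin{align}
 \|F_1\cdots F_n\|_1&\le\prod_{i=1}^n\|F_i\|_{\alpha(\ell)},\tag{H-1}\label{H1}\\
 |\Cov(F,G)|&\le\gamma(\ell)\,\|F\|_{\beta(\ell)}\|G\|_{\beta(\ell)}.\tag{H-2}\label{H2}
\end{align}
\end{definition}

Each member of such a family is hypermixing, and the family is regular in the sense of \cite[Definition 5.3]{SM}. Let $\kl$ and $\ku$ be the lower and upper limits of $-\ell^{-1}\log(\alpha(\ell)-1)$ in $[0,\infty]$, and set
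\[
 \chi(\ell)=\frac{\beta(\ell)-1}{\log(e/\gamma(\ell))},\qquad\Sigma=\sum_{\ell=1}^\infty\chi(\ell),
\]
with $\chi(\ell)=0$ if $\gamma(\ell)=0$. The function $\chi$ is non-increasing and tends to zero.

\subsection{Posterior inference}

A \emph{loss of size $b$} is a function $L:\Theta\times\cX\times\cY\to[0,b]$ with the regularity required in \cite[Assumption 3.1]{SM}. That is, each $L_\theta$ is continuous and depends on $x$ only through a bounded time interval, and
\[
 |L_\theta(x,y)-L_{\theta'}(x',y)|\le\varpi(d_\Theta(\theta,\theta'))+\varpi(d_\cX(x,x'))
\]
for a function $\varpi$ with $\varpi(0+)=\varpi(0)=0$. Given a fully supported prior $\pi_0$, define
\[
 \Z_t^\theta(y)=\int_\cX\exp\Big(-\int_0^tL_\theta(\Phi^ux,\Psi^uy)\,du\Big)d\mu_\theta(x),\qquad
 \pi_t(d\theta\mid y)\propto\Z_t^\theta(y)\,\pi_0(d\theta).
\]
By Lemma \ref{lem:super} below, $-t^{-1}\log\Z_t^\theta$ converges in $L^1(\nu)$ to a constant $V(\theta)\in[0,b]$. This is the function that \cite{SM} identifies as the infimum of an expected loss plus a relative entropy rate; we will not need that formula. Let $\Theta_{\min}$ be its set of minimizers.

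\begin{definition}
The family is \emph{exponentially continuous} if for each $\theta$ and $\nu$-a.e.\ $y$ we have $-t^{-1}\log\Z_t^{\theta_t}(y)\to V(\theta)$ whenever $\theta_t\to\theta$. The posterior is \emph{consistent} if for every open $O\supset\Theta_{\min}$ we have $\pi_t(O\mid y)\to1$ for $\nu$-a.e.\ $y$.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $(\alpha,\beta,\gamma)$ be a profile such that $\kl=\ku=:\kappa$ and $\ell^{-1}\log\gamma(\ell)$ converges in $[-\infty,0]$. For $0<b<\infty$, the following are equivalent.
\begin{enumerate}
\item Every family with this profile is exponentially continuous, for every observed system and every loss of size $b$.
\item Every family with this profile has a consistent posterior, for every observed system, every loss of size $b$ and every fully supported prior.
\item $b\le\kappa$ or $\Sigma<\infty$.
\end{enumerate}
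\end{theorem}

The theorem combines two statements. The first needs no regularity of the profile.

\begin{theorem}\label{thm:positive}
Consider a family with a given profile, a loss of size $b$ and a fully supported prior. If $b\le\kl$ or $\Sigma<\infty$, then the family is exponentially continuous and the posterior is consistent. The posterior is also consistent whenever $\min V<\kl$.
\end{theorem}

\begin{theorem}\label{thm:example}
Let $(\alpha,\beta,\gamma)$ be a profile with $\ku<b<\infty$, $\Sigma=\infty$ and $\log\gamma(\ell)=o(\ell)$. Take $\mathcal S=\Theta=[0,1]$, the uniform prior, $(\cY,\Psi)=(\cX,\Phi)$, the loss $L(x,y)=b|x_0-y_0|$, and the constant observation $y\equiv1$. There is a family with this profile such that
\begin{enumerate}
\item the family is not exponentially continuous, and $V$ is discontinuous at $0$;
\item $\Theta_{\min}=\{0\}$, but $\pi_t(\cdot\mid y)$ converges weakly to the point mass at $1$.
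\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:positive}, (3) implies (1) and (2). Suppose that (3) fails. The limit of $\ell^{-1}\log\gamma(\ell)$ is then zero, since otherwise $\chi(\ell)=O(\ell^{-2})$. Theorem \ref{thm:example} shows that (1) and (2) fail.
\end{proof}

\begin{example}
Let $\alpha(\ell)=1+e^{-\kappa\ell}$ and $\beta(\ell)=1+1/\ell$ for large $\ell$, where $\kappa>0$. If $\gamma(\ell)=\ell^{-m}$ for some $m>0$, then consistency is guaranteed exactly for $b\le\kappa$. If $\gamma(\ell)=\exp(-(\log\ell)^{1+\epsilon})$ for some $\epsilon>0$, it is guaranteed for every $b$.
\end{example}

\begin{remark}
Theorem \ref{thm:example} contradicts \cite[Proposition 5.13]{SM}. The gap is in the proof of \cite[Lemma 5.14]{SM}, which uses a coupling of $\mu_{\theta_t}$ and $\mu_\theta$ that is both independent and almost surely convergent. Such a coupling exists only when $\mu_\theta$ is a point mass. Our example does not affect the reduction of consistency to exponential continuity in \cite{SM}, nor the results there on a single model or on Gibbs processes. Their conclusion for Markov processes is recovered in Corollary \ref{cor:markov}.
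\end{remark}

\section{Sufficient conditions for exponential continuity}\label{sec:positive}

Weak continuity controls partition functions only over a fixed time horizon, so we must compare long horizons with short ones, uniformly in the model. The upper bound on the partition function follows directly from \eqref{H1}. For the lower bound, we join short blocks in pairs, repeatedly, with gaps of small total density.

Throughout this section, fix $\theta$ and write $f=L_\theta$. Let $r$ be an integer such that $f$ depends on $x$ only through $[0,r-1]$. For any member $\mu$ of the family, put
\[
 A_t^\mu(y)=-\log\int_\cX\exp\Big(-\int_0^tf(\Phi^ux,\Psi^uy)\,du\Big)d\mu(x).
\]
This lies in $[0,bt]$ and is $b$-Lipschitz in $t$. Moreover,
\begin{equation}\label{eq:freeze}
 \big|A_t^{\mu_{\theta'}}(y)+\log\Z_t^{\theta'}(y)\big|\le t\,\varpi(d_\Theta(\theta,\theta')).
\end{equation}

\subsection{The upper bound on the partition function}

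\begin{lemma}\label{lem:super}
For integers $n\ge1$ and $\ell>\ell_0$, and for $t\ge n$,
\begin{equation}\label{eq:super}
 A_t^\mu(y)\ge\frac1{\alpha(\ell)(n+r+\ell)}\int_0^{t-n}A_n^\mu(\Psi^uy)\,du .
\end{equation}
Furthermore, $A_t^\mu/t$ converges in $L^1(\nu)$ to a constant.
\end{lemma}

\begin{proof}
Let $P=n+r+\ell$ and $i\in[0,P)\cap\T$. Discard the nonnegative loss outside the blocks $[i+kP,i+kP+n)$, where $k\in\N$ and $i+kP<t-n$. The remaining factors are $\ell$-separated. Apply \eqref{H1} and the bound $\|F\|_\alpha\le(\E F)^{1/\alpha}$, valid for $0\le F\le1$. Averaging over $i$ gives \eqref{eq:super}.

Apply the ergodic theorem to \eqref{eq:super}, and let $n\to\infty$ and then $\ell\to\infty$. We obtain $\liminf_tA_t^\mu/t\ge\limsup_nn^{-1}\int A_n^\mu\,d\nu$ almost everywhere. Since $A_t^\mu/t$ is bounded, Fatou's lemma shows that its means converge, and then that it converges in $L^1(\nu)$ to their limit.
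\end{proof}

Write $V=V(\theta)$. For $\delta>0$, an integer $n$ and an open neighborhood $U$ of $\theta$, define
\begin{equation}\label{eq:good}
 E=\big\{y:\ |A_m^{\mu_{\theta'}}(y)-Vm|\le\delta n\ \text{ for all }\theta'\in U\text{ and }m=0,\dots,n\big\}.
\end{equation}
By Lemma \ref{lem:super} and the Lipschitz property, $n^{-1}\max_{m\le n}|A_m^{\mu_\theta}-Vm|\to0$ in probability. Also, $\theta'\mapsto A_m^{\mu_{\theta'}}(y)$ is continuous for every $y$. Hence $E$ is measurable, and for every large $n$ we can choose $U$ so that $\nu(E)\ge1-\delta$.

\begin{proposition}\label{prop:upper}
For every $\epsilon>0$ there is a neighborhood $U$ of $\theta$ such that for $\nu$-a.e.\ $y$,
\[
 \liminf_{t\to\infty}\ \inf_{\theta'\in U}\ -\frac1t\log\Z_t^{\theta'}(y)\ge V(\theta)-\epsilon.
\]
In particular, $V$ is lower semicontinuous.
\end{proposition}

\begin{proof}
By \eqref{eq:super} and the ergodic theorem for $\one_E$,
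\[
 \liminf_{t\to\infty}\inf_{\theta'\in U}\frac{A_t^{\mu_{\theta'}}(y)}t\ge\frac{(V-\delta)_+(1-\delta)\,n}{\alpha(\ell)(n+r+\ell)}.
\]
Choose $\delta$ small, then $\ell$ large, then $n$ large. Finally, shrink $U$ and use \eqref{eq:freeze}.
\end{proof}

\subsection{Joining two blocks}

Assume in this subsection that $\Sigma<\infty$ or $V<\kl$. In the first case put $\lambda=b+1$. Otherwise choose $\lambda$ with $V<\lambda<\kl$.

Fix $\mu$ in the family and $y\in\cY$. For $k\in\N$ and finite $S\subset\N$, let
\[
 w_k(x)=\exp\Big(-\int_k^{k+1}f(\Phi^ux,\Psi^uy)\,du\Big),\qquad Z(S)=\int\prod_{k\in S}w_k\,d\mu .
\]
Each $w_k$ is $\F_{[k,k+r]}$-measurable and takes values in $[e^{-b},1]$.

\begin{definition}
A set $S$ is \emph{tame in} the integer interval $[u,u')$ if $S\subset[u,u')$ and
\[
 Z(S\cap[u,m))\le e^{\lambda(u'-m)}Z(S)\qquad\text{for }u\le m\le u'.
\]
\end{definition}

The empty set is always tame. Tameness bounds the cost of the last $j$ time steps by $e^{\lambda j}$. When $\lambda<\kl$, this is outweighed by the decay of $\alpha-1$ across those steps.

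\begin{lemma}\label{lem:join}
There is a function $g:\N\to\N$, independent of $\mu$ and $y$, with the following properties.
\begin{enumerate}
\item Let $N$ exceed a constant independent of $\mu$ and $y$, and write $g=g(N)$. If $S$ is tame in $[u,u+N)$ and $S'\subset[u+N+g,u+2N+g)$, then
\begin{equation}\label{eq:ratio}
 \tfrac12Z(S)Z(S')\le Z(S\cup S')\le2Z(S)Z(S').
\end{equation}
If $S'$ is also tame in its interval, then $S\cup S'$ is tame in $[u,u+2N+2g)$.
\item If $N_0=n$ and $N_{j+1}=2N_j+2g(N_j)$, then $\sum_jg(N_j)/N_j\to0$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\Sigma<\infty$. Choose an integer $\ell_1>\ell_0$ with $\gamma(\ell_1)\le1/(4e)$ and $e^{\lambda\ell_1}\ge4$, and set
\[
 g(N)=r+\ell_1+\#\{\ell\in\N:\ \ell\ge1,\ 4bN\chi(\ell)>1\}.
\]
Then $\ell=g-r$ satisfies $4bN\chi(\ell)\le1$. Since $Z(S)Z(S')\ge e^{-2bN}$, \eqref{H2} gives
\[
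 \Big|\frac{Z(S\cup S')}{Z(S)Z(S')}-1\Big|\le\gamma(\ell)e^{2bN(\beta(\ell)-1)}\le\sqrt{e\gamma(\ell)}\le\frac12 .
\]
This proves \eqref{eq:ratio}. As $N_{j+1}\ge2N_j$, exchanging the order of summation yields
\[
 \sum_j\frac{g(N_j)}{N_j}\le\frac{2(r+\ell_1)}n+\sum_{\ell\ge1}\min\Big\{8b\chi(\ell),\frac2n\Big\},
\]
and (2) follows by dominated convergence.

In the other case, set $g(N)=\lceil\sqrt N\rceil$, for which (2) is clear. Choose $\lambda'\in(\lambda,\kl)$, so that $\alpha(\ell)-1\le e^{-\lambda'\ell}$ for large $\ell$. By \eqref{H1},
\[
 Z(S\cup S')\le e^{2bN(\alpha(g-r)-1)}Z(S)Z(S'),
\]
which gives the upper bound in \eqref{eq:ratio} for large $N$.

For the lower bound, put $G=\prod_{k\in S'}w_k$ and $F_m=(1-w_m)\prod_{k\in S,\,k<m}w_k$. Since $\sum_{m\in S}F_m=1-\prod_{k\in S}w_k$, we have
\begin{equation}\label{eq:telescope}
 Z(S)Z(S')-Z(S\cup S')=\sum_{m\in S}\Cov(F_m,G).
\end{equation}
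Fix $m\in S$, and write $j=u+N-m$ and $\alpha=\alpha(g+j-r)$. By \eqref{H1}, $\Cov(F_m,G)\le z^{1/\alpha}-z$, where
\[
 z=\E F_m\,\E G\le z_0:=Z(S\cap[u,m))Z(S'),\qquad e^{-2bN}\le z_0\le1.
\]
Let $K=z_0^{1/\alpha-1}$, so that $1\le K\le e^{2bN(\alpha-1)}$. By concavity, $z^{1/\alpha}\le Kz_0+K(z-z_0)/\alpha$. Hence, for large $N$,
\[
 \Cov(F_m,G)\le(\alpha K-1)z_0\le2(2bN+1)(\alpha-1)z_0 .
\]
Tameness gives $z_0\le e^{\lambda j}Z(S)Z(S')$. So \eqref{eq:telescope} is at most $Z(S)Z(S')$ times
\[
 2(2bN+1)e^{-\lambda'(g-r)}\sum_{j\ge1}e^{-(\lambda'-\lambda)j},
\]
which is below $1/2$ for large $N$. This completes \eqref{eq:ratio}.

It remains to prove tameness of the union, in both cases. Put $u''=u+2N+g$. We claim that for $u\le m\le u''$,
\[
 Z\big((S\cup S')\cap[u,m)\big)\le2e^{\lambda(u''-m)}Z(S)Z(S').
\]
For $m\le u+N+g$, use tameness of $S$ and the bound $1\le e^{\lambda N}Z(S')$, which comes from tameness of $S'$. For larger $m$, apply the upper bound in \eqref{eq:ratio} to $S$ and $S'\cap[u,m)$, and then use tameness of $S'$. By the lower bound in \eqref{eq:ratio}, the right side of the claim is at most $4e^{\lambda(u''-m)}Z(S\cup S')$. Since $e^{\lambda g}\ge4$, and the case $m>u''$ is trivial, $S\cup S'$ is tame in $[u,u''+g)$.
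\end{proof}

\subsection{The lower bound on the partition function}

\begin{proposition}\label{prop:lower}
Suppose that $\Sigma<\infty$, or $V(\theta)<\kl$, or $V(\theta)=b$. For every $\epsilon>0$ there is a neighborhood $U$ of $\theta$ such that for $\nu$-a.e.\ $y$,
\[
 \limsup_{t\to\infty}\ \sup_{\theta'\in U}\ -\frac1t\log\Z_t^{\theta'}(y)\le V(\theta)+\epsilon.
\]
\end{proposition}

\begin{proof}
The case $V=b$ is trivial. Otherwise take $\lambda$ as above, and $\delta\in(0,1)$ with $2\sqrt\delta\le\lambda$. For large $n$, Lemma \ref{lem:join}(2) gives $N_j\le(1+\delta)2^jn$ for all $j$. Choose $U$ so that the set $E$ in \eqref{eq:good} has $\nu(E)\ge1-\delta$. Let $\mu=\mu_{\theta'}$ with $\theta'\in U$, and put $n'=\lfloor(1-\sqrt\delta)n\rfloor$. For an observation in $E$ and $m\le n'$,
\[
 A_{n'}^\mu-A_m^\mu\le V(n'-m)+2\delta n\le\lambda(n-m).
\]
Thus $[0,n')$ is tame in $[0,n)$ for such an observation.

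Split $[0,N_j)$ recursively into two intervals and two gaps, as in Lemma \ref{lem:join}. This leaves $2^j$ disjoint blocks $[u_k,u_k+n)$. If $k=\sum_ie_i2^i$ in binary, then
\[
 u_k=\sum_ie_iN_{i+1}/2\le(1+\delta)kn.
\]
For large $t$, put $K=\lfloor t/((1+\delta)n)\rfloor-1$, so that $u_k+2n\le t$ for $k<K$. Choose $j$ with $K\le2^j\le2K$.

Let $i\in[0,n)\cap\T$, and form $Z(\cdot)$ with the observation $\Psi^iy$. In block $k$, select the set $[u_k,u_k+n')$ if $k<K$ and $\Psi^{i+u_k}y\in E$, and select the empty set otherwise. By stationarity, every selection is tame in its block. Let $S$ be their union, and let $K_i$ count the nonempty ones. Applying Lemma \ref{lem:join} a total of $2^j-1$ times gives $Z(S)\ge2^{-2K}e^{-(V+\delta)nK_i}$. Bounding the loss by $b$ at all remaining times, we find
\[
 A_t^\mu(y)\le2K\log2+(V+\delta)t+b(t-n'K_i).
\]
The blocks are disjoint, so the average of $K_i$ over $i$ is at least $K-n^{-1}\int_0^t\one_{E^c}(\Psi^uy)\,du$. By the ergodic theorem, for $\nu$-a.e.\ $y$,
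\[
 \limsup_{t\to\infty}\sup_{\theta'\in U}\frac{A_t^{\mu_{\theta'}}(y)}t
 \le V+\delta+\frac{2\log2}n+b\Big(1-\frac{n'}n\Big(\frac1{1+\delta}-\delta\Big)\Big).
\]
Choose $\delta$ small and $n$ large, shrink $U$, and use \eqref{eq:freeze}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
If $b\le\kl$ or $\Sigma<\infty$, Proposition \ref{prop:lower} applies at every $\theta$. Combining it with Proposition \ref{prop:upper} for $\epsilon=1,1/2,1/3,\dots$ gives exponential continuity.

Under any of the hypotheses of the theorem, Proposition \ref{prop:lower} applies at a minimizer of $V$. Since the prior charges its neighborhoods, for every $\epsilon>0$ we have almost everywhere
\[
 \int_\Theta\Z_t^\theta\,d\pi_0\ge e^{-t(\min V+\epsilon+o(1))}.
\]
Let $O\supset\Theta_{\min}$ be open. By lower semicontinuity, $V\ge\min V+3\epsilon$ on the compact set $\Theta\setminus O$ for some $\epsilon>0$. A finite cover by the neighborhoods in Proposition \ref{prop:upper} gives $\sup_{\theta\notin O}\Z_t^\theta\le e^{-t(\min V+2\epsilon-o(1))}$ almost everywhere. Consistency follows.
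\end{proof}

\subsection{Concrete example: hypercontractive Markov processes}

\begin{corollary}\label{cor:markov}
Let $\{\mu_\theta\}$ be a weakly continuous family of stationary Markov processes. Suppose that for one $t_0>0$ their semigroups satisfy $\|P_{t_0}^\theta\|_{2\to4}\le1$ with respect to their stationary distributions. Then exponential continuity and consistency hold for losses of every size.
\end{corollary}

\begin{proof}
We recall the standard computation of a profile; compare \cite[Section 5.5]{DS}. Let $\Pi$ denote the stationary mean. Expanding $\|1+\epsilon P_{t_0}h\|_4\le\|1+\epsilon h\|_2$ to second order gives $\|P_{t_0}-\Pi\|_{2\to2}\le3^{-1/2}$. Define conjugate exponents $p_k,p_k'$ by $1/p_k'=\frac12(2/3)^k$. Interpolation with $L^1$ and $L^\infty$ shows that $P_{kt_0}$ is a contraction from $L^{p_k}$ to $L^2$ and from $L^2$ to $L^{p_k'}$. For $\ell\ge3kt_0$ and $k\ge1$, it follows that
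\[
 \|P_\ell\|_{p_k\to p_k'}\le1,\qquad\|P_\ell-\Pi\|_{p_k\to p_k'}\le3^{-k/2}.
\]
The Markov property and H\"older's inequality give \eqref{H1} with $1/\alpha=1/p_k-1/p_k'$, and \eqref{H2} with $\beta=p_k$ and $\gamma=3^{-k/2}$. Taking $k=\lfloor\ell/(3t_0)\rfloor$ yields a profile with $\Sigma<\infty$.
\end{proof}

This covers the reversible families with bounded log-Sobolev constants considered in \cite{SM}.

\section{Example: constrained Boolean models}\label{sec:example}

We now prove Theorem \ref{thm:example}, whose hypotheses are in force throughout this section.

\subsection{The structure of the construction}

We start from a sparse Boolean model in which covering a window of length $t$ has probability about $e^{-ct}$, where $\ku<c<b$. The loss charges $b$ per unit of uncovered length. Since $c<b$, the partition function is dominated by almost complete coverings, and forbidding these raises the free energy. The constraint transmits information only across almost covered windows. Since $c>\ku$, these are rare enough for \eqref{H1}. Finally, the divergence of $\Sigma$ lets us spread the constraint over enough scales for \eqref{H2}.

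Choose $\ku<\kappa_1<c<b$. Then choose $\rho\in(0,1/4)$ and $\delta>0$ such that
\[
 c_1:=c(1-4\rho)-2\delta>\kappa_1,\qquad6\delta\le(b-c)\rho.
\]
Take $s>2$ so large that
\[
 2e^{-\delta s}\le\min\Big\{\delta,\frac{\log2}s\Big\},\qquad\frac{cs+\log2}{s-1}\le c+\delta,
\]
and put $p=e^{-cs}$.

A \emph{configuration} is a locally finite set $\xi\subset\R$. Each point $u\in\xi$ covers the \emph{grain} $[u,u+s]$. For a bounded interval $J$, let $v_\xi(J)$ be the length of its uncovered part. If $\xi$ is Poisson with intensity at most $2p$, the covered length is at most $s$ times a Poisson variable of mean at most $2p(|J|+s)$. Therefore
\begin{equation}\label{eq:mgf}
 \E e^{-(c-\delta)v_\xi(J)}\le e^{-(c-\delta)|J|}\exp\big(2e^{-\delta s}(|J|+s)\big)\le2e^{-(c-2\delta)|J|}.
\end{equation}
Let $q(\ell)$ be the probability, at intensity $2p$, that some bounded interval $J\supset[0,\ell]$ has $v_\xi(J)\le4\rho|J|$. Such a $J$ can be enlarged to $J'=[-i,\ell+j]$, with $i,j\in\N$, so that $v_\xi(J')\le4\rho|J'|+2$. By \eqref{eq:mgf} and Markov's inequality,
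\begin{equation}\label{eq:q}
 q(\ell)\le\sum_{i,j\ge0}2e^{2c}e^{-c_1(\ell+i+j)}=O(e^{-c_1\ell}).
\end{equation}

\subsection{The conditioned process}

\begin{definition}
A \emph{quota} is a non-decreasing, $\rho$-Lipschitz function $T:[0,\infty)\to[0,\infty)$ with $T(0)=0$. A configuration $\xi$ is \emph{admissible} if $v_\xi(J)\ge T(|J|)$ for all bounded intervals $J$. For a bounded interval $\Lambda$, let $Q_\Lambda^T$ be the law of a Poisson process of intensity $p$ on $\Lambda$, conditioned to be admissible.
\end{definition}

The empty configuration is admissible, and deleting points preserves admissibility. We will use the Harris--FKG inequality \cite[Theorem 20.4]{LP}: two bounded functions of a Poisson process that are both increasing, or both decreasing, have nonnegative covariance. In particular, bounded increasing functions have no larger mean under $Q_\Lambda^T$ than under the Poisson law.

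The next lemma is the main estimate.

\begin{lemma}\label{lem:swap}
Let $\ell\ge s/\rho$ satisfy $q(\ell)\le1/2$, and let $\Lambda\supset[-s,\ell]$. Under $Q_\Lambda^T$, let $\eta$ and $\zeta$ be the parts of the configuration in $(-\infty,-s)$ and $(\ell,\infty)$. Their joint law has a density $\psi$ with respect to the product of their laws, and:
\begin{enumerate}
\item $\psi\le1+2q(\ell)$.
\item If $D>0$ and $T(x+x')\le T(x)+T(x')+\rho\ell$ for all $x,x'\in[0,D]$, then $\psi\ge1-q(\ell)$ outside a set of product measure at most $2q(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix admissible $\eta$ and $\zeta$. Take independent Poisson processes of intensity $p$: $\eta'$ on $\Lambda\cap(-\infty,-s)$, $\omega$ and $\omega'$ on $[-s,\ell]$, and $\zeta'$ on $\Lambda\cap(\ell,\infty)$. Define the decreasing events
\begin{align*}
 \mathcal B&=\{\eta\cup\omega\cup\zeta\text{ and }\eta'\cup\omega'\cup\zeta'\text{ are admissible}\},\\
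 \mathcal B'&=\{\eta\cup\omega\cup\zeta'\text{ and }\eta'\cup\omega'\cup\zeta\text{ are admissible}\}.
\end{align*}
We have $\Prob(\mathcal B')>0$. Writing the joint and marginal densities with respect to the Poisson law shows that
\[
 \psi(\eta,\zeta)=\Prob(\mathcal B)/\Prob(\mathcal B').
\]

\emph{Step 1: a cut point.} Put $\Xi=\eta'\cup\omega\cup\omega'\cup\zeta'$, a Poisson process of intensity at most $2p$. Call a bounded open interval $J$ \emph{heavy} if $v_\Xi(J)<2\rho|J|$. Let $\mathcal E$ be the decreasing event that the heavy intervals do not cover $[0,\ell]$. If they do cover it, take a minimal finite subcover. No point lies in more than two of its members, so its union is an interval $J\supset[0,\ell]$ with $v_\Xi(J)\le4\rho|J|$. Hence $\Prob(\mathcal E)\ge1-q(\ell)$.

On $\mathcal E$, let $\tau$ be the first point of $[0,\ell]$ that lies in no heavy interval. By continuity,
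\begin{equation}\label{eq:light}
 v_\Xi(J)\ge2\rho|J|\qquad\text{for every compact interval }J\ni\tau.
\end{equation}
In particular, no grain of $\Xi$ contains $\tau$. The grains of $\eta$ and $\zeta$ do not meet $[0,\ell]$, so they do not contain $\tau$ either.

Use the subscripts $<$ and $>$ for the points to the left and right of $\tau$. Let $\mathcal A\subset\mathcal E$ be the event that all four \emph{halves}
\[
 \eta\cup\omega_<,\qquad\omega_>\cup\zeta,\qquad\eta'\cup\omega'_<,\qquad\omega'_>\cup\zeta'
\]
are admissible. Clearly $\mathcal B\cap\mathcal E\subset\mathcal A$.

\emph{Step 2: exchanging the halves.} Let $\xi$ be the union of an admissible left half and an admissible right half. To test admissibility of $\xi$, we need only consider compact intervals $J\ni\tau$. Split $J$ at $\tau$ into two pieces. If one piece $J_1$ has $v_\xi(J_1)\ge\rho|J_1|$, and $J_2$ is the other, then
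\begin{equation}\label{eq:glue}
 v_\xi(J)\ge\rho|J_1|+T(|J_2|)\ge T(|J|).
\end{equation}
By \eqref{eq:light}, $\xi$ is therefore admissible whenever one of its halves is contained in $\Xi$. This applies to both primed halves.

On $\mathcal E$, exchange $\omega_>$ and $\omega'_>$. This fixes $\Xi$ and $\tau$. It also preserves $\Prob$, because, given $\Xi$, the points of $\omega\cup\omega'$ are assigned to $\omega$ or $\omega'$ by independent fair coins. By the preceding paragraph, the exchanged sample lies in $\mathcal B'\cap\mathcal E$ exactly when the original lies in $\mathcal A$. Thus
\begin{equation}\label{eq:swap}
 \Prob(\mathcal B'\cap\mathcal E)=\Prob(\mathcal A)\ge\Prob(\mathcal B\cap\mathcal E).
\end{equation}
By Harris--FKG, the last term is at least $(1-q(\ell))\Prob(\mathcal B)$. This proves (1).

\emph{Step 3: the reverse inequality.} Call $(\eta,\zeta)$ \emph{good} if
\[
 v_\eta([-x,0])\ge\rho x\quad\text{and}\quad v_\zeta([\ell,\ell+x])\ge\rho x\qquad\text{for all }x\ge D.
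\]
By comparison with the Poisson law, the pairs that are not good have product measure at most $2q(D)$. We claim that $\mathcal A\subset\mathcal B$ for a good pair. The configuration $\eta'\cup\omega'\cup\zeta'$ is admissible on $\mathcal A$ by Step 2, so it remains to consider $\xi=\eta\cup\omega\cup\zeta$.

Let $J\ni\tau$ be a compact interval. On $[0,\ell]$, the only grains of $\xi$ come from $\omega$. So if an endpoint of $J$ lies in $[0,\ell]$, then \eqref{eq:light} and \eqref{eq:glue} apply. Otherwise, write $J=J_-\cup[0,\ell]\cup J_+$. We have
\[
 v_\xi([0,\ell])\ge2\rho\ell,\qquad v_\xi(J_\pm)\ge T(|J_\pm|).
\]
If $|J_-|\ge D$, then $v_\xi(J_-)\ge\rho|J_-|-s$, since $\omega$ covers at most length $s$ of $J_-$. As $s\le\rho\ell$,
\[
 v_\xi(J)\ge\rho(|J_-|+\ell)+T(|J_+|)\ge T(|J|).
\]
The case $|J_+|\ge D$ is symmetric. If both lengths are below $D$, the hypothesis of (2) gives
\[
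 T(|J|)\le T(|J_-|+|J_+|)+\rho\ell\le T(|J_-|)+T(|J_+|)+2\rho\ell\le v_\xi(J).
\]
This proves the claim, so equality holds in \eqref{eq:swap}. By Harris--FKG again,
\[
 \Prob(\mathcal B)\ge\Prob(\mathcal B'\cap\mathcal E)\ge(1-q(\ell))\Prob(\mathcal B').\qedhere
\]
\end{proof}

We can now pass to infinite volume. If $\Lambda'$ extends $\Lambda$ on one side, then $Q_\Lambda^T$ is $Q_{\Lambda'}^T$ conditioned to have no points in $\Lambda'\setminus\Lambda$. Consider a window in $\Lambda$ at distance more than $\ell+s$ from $\Lambda'\setminus\Lambda$. A translate of Lemma \ref{lem:swap}(1) shows that the two laws differ on this window by at most $2q(\ell)$ in total variation. Extending one side at a time, we conclude that
\begin{equation}\label{eq:limit}
 Q_\Lambda^T\longrightarrow Q^T\qquad\text{as }\Lambda\uparrow\R,
\end{equation}
in total variation on every bounded window, uniformly in the quota $T$. The limit $Q^T$ is translation invariant, is carried by admissible configurations, and satisfies \eqref{eq:mgf}.

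For $\xi\sim Q^T$, define
\[
 X_t=1-v_\xi([t,t+1]),\qquad t\in\T.
\]
This is a stationary process with continuous paths in $[0,1]$. Denote its law by $\mu^T$. The variable $X_t$ depends only on the points in $[t-s,t+1]$. The quota $T=0$ gives the unconditioned model $\mu^0$.

\subsection{The choice of quotas}

Put
\[
 \varphi(u)=\frac{\kappa_1}4\int_0^1\chi(2u/\rho+z)\,dz,\qquad u\ge0.
\]
This function is continuous, positive and non-increasing, and it tends to zero. Since $\Sigma=\infty$, its integral diverges. For large $R$, define $a=a(R)$ by $\int_a^R\varphi(u)\,du=\rho$. Then $a(R)$ is continuous and increases to infinity. Fix $R_0$ with $1/\varphi(a(R_0))>s$, and for $R\ge R_0$ set
\[
 T_R(x)=\int_{a(R)}^R(x\varphi(u)-1)_+\,du .
\]
This is a convex quota, and
\begin{equation}\label{eq:quota}
 T_R(x)\ge\rho x-R,\qquad T_R(x)=0\iff x\le1/\varphi(a(R)).
\end{equation}
For $z,z'\ge0$, the quantity $(z+z'-1)_+-(z-1)_+-(z'-1)_+$ is at most $1$, and it vanishes if $z+z'\le1$. Consequently, for every $\ell>0$ and every $R\ge R_0$,
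\begin{equation}\label{eq:defect}
 T_R(x+x')\le T_R(x)+T_R(x')+\rho\ell\qquad\text{if }x,x'\le\frac1{2\varphi(\rho\ell)},
\end{equation}
because only $u<\rho\ell$ contributes to the difference.

\begin{lemma}\label{lem:cont}
The map $R\mapsto\mu^{T_R}$ is weakly continuous on $[R_0,\infty)$, and $\mu^{T_R}\to\mu^0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By the uniformity in \eqref{eq:limit}, it suffices to prove both statements for $Q_\Lambda^{T_R}$ in total variation, with $\Lambda$ fixed. Every configuration in $\Lambda$ has $v_\xi(J)\ge(|J|-|\Lambda|-s)_+$. It is therefore admissible once $1/\varphi(a(R))\ge|\Lambda|+s$. This proves the second statement.

For the first, let the points be $u_1<\dots<u_n$. The quantity $T_R(|J|)-v_\xi(J)$ does not decrease when we shrink $J$ across an uncovered stretch or extend it across a covered one. So it suffices to test the intervals $J_{ij}=[u_i,u_j+s]$ with $i\le j$. Let $M_R(v)=\max\{x:T_R(x)\le v\}$. Admissibility is then equivalent to the finitely many inequalities
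\begin{equation}\label{eq:tests}
 u_j-u_i+s\le M_R\Big(\sum_{i\le m<j}(u_{m+1}-u_m-s)_+\Big).
\end{equation}
For fixed $v\ge0$, $M_R(v)$ is continuous in $R$; note that $M_R(0)=1/\varphi(a(R))$. Also, $M_R(v')-M_R(v)\ge(v'-v)/\rho$ for $v'\ge v$.

For $i=j$, \eqref{eq:tests} is strict. For $i<j$, view its left side minus its right side as a function of $u_j$. This is strictly increasing up to $u_{j-1}+s$ and strictly decreasing afterwards, so it has at most two zeros. Hence, for fixed $R$, equality in \eqref{eq:tests} has Poisson probability zero. The indicator of admissibility is thus almost surely continuous at $R$, and dominated convergence completes the proof.
\end{proof}

\subsection{The hypermixing property}

Lemma \ref{lem:swap} concerns two blocks. The next lemma, proved in Appendix \ref{app}, passes to any number of blocks without changing the exponential rate.

\begin{lemma}\label{lem:holder}
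Let $0<\epsilon\le1/100$, and let $\cG_1,\dots,\cG_n$ be $\sigma$-algebras on a probability space. Suppose that for $j<k$,
\[
 \E[FG]\le(1+\epsilon^{k-j})\,\E F\,\E G
\]
whenever $F\ge0$ is $\bigvee_{i\le j}\cG_i$-measurable and $G\ge0$ is $\bigvee_{i\ge k}\cG_i$-measurable. Then $\E\prod_iF_i\le\prod_i\|F_i\|_{1+25\epsilon}$ for all nonnegative $\cG_i$-measurable $F_i$.
\end{lemma}

\begin{proposition}\label{prop:mixing}
The measures $\mu^0$ and $\mu^{T_R}$, $R\ge R_0$, satisfy \eqref{H1} and \eqref{H2} with the given profile and a common $\ell_0$.
\end{proposition}

\begin{proof}
By truncation and martingale convergence, it is enough to treat bounded functions on bounded time intervals. By \eqref{eq:limit}, we may prove the estimates under $Q_\Lambda^T$ for large $\Lambda$. All thresholds for $\ell$ below are independent of $R$ and $\Lambda$.

Let $F,G$ be $\ell$-separated, and put $\ell'=\ell-2s-2$. After a translation, they are functions of $\eta$ and $\zeta$ in Lemma \ref{lem:swap}, applied with $\ell'$. By \eqref{eq:q}, $2q(\ell')\le e^{-\kappa_1\ell}$ for large $\ell$. For $F,G\ge0$ we obtain
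\[
 \E[FG]\le(1+e^{-\kappa_1\ell})\,\E F\,\E G .
\]
In an ordered list of intervals at mutual distance at least $\ell$, the $j$th and $k$th are at distance at least $(k-j)\ell$. Lemma \ref{lem:holder} therefore gives \eqref{H1} with exponent $1+25e^{-\kappa_1\ell}$. This is at most $\alpha(\ell)$ for large $\ell$, since $\kappa_1>\ku$.

For \eqref{H2}, write $\beta=\beta(\ell)$, which lies in $(1,2]$ for large $\ell$. By \eqref{eq:defect}, Lemma \ref{lem:swap}(2) applies with $D=1/(2\varphi(\rho\ell'))$. For large $\ell$ we have $2\ell'\ge\ell$, so $D\ge2/(\kappa_1\chi(\ell))$, and also $2q(D)\le e^{-\kappa_1D}$. Hence, with respect to the product law,
\begin{align*}
 \|\psi-1\|_{\beta/(\beta-1)}&\le2q(\ell')+(2q(D))^{(\beta-1)/2}\\
 &\le e^{-\kappa_1\ell}+e^{-(\beta-1)/\chi(\ell)}=e^{-\kappa_1\ell}+\gamma(\ell)/e.
\end{align*}
As $\log\gamma(\ell)=o(\ell)$, this is at most $\gamma(\ell)$ for large $\ell$. The covariance of $F$ and $G$ is the integral of $F(\eta)G(\zeta)(\psi-1)$ under the product law, so H\"older's inequality gives \eqref{H2}.
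\end{proof}

\subsection{The inconsistent posterior}

\begin{proof}[Proof of Theorem \ref{thm:example}]
For $y\equiv1$, the loss accumulated by $X$ up to time $t$ differs from $b\,v_\xi([0,t])$ by at most $b$.

Under $Q^0$, the window $[0,t]$ is covered if each of the disjoint unit intervals $[j(s-1)-1,j(s-1)]$, for integers $0\le j\le t/(s-1)$, contains a point. These events are independent, and each has probability $1-e^{-p}\ge p/2$. So the free energy of $\mu^0$ is at most
\begin{equation}\label{eq:free}
 \frac{cs+\log2}{s-1}\le c+\delta.
\end{equation}
Under $Q^{T_R}$, we have $v_\xi([0,t])\ge\rho t-R$ by \eqref{eq:quota}. Together with \eqref{eq:mgf}, this gives
\begin{equation}\label{eq:constrained}
 \E e^{-bv_\xi([0,t])}\le e^{-(b-c)(\rho t-R)}\,\E e^{-(c-\delta)v_\xi([0,t])}\le2e^{bR}e^{-(c+4\delta)t}.
\end{equation}

On $[0,1/2]$, define the family by
\[
 \mu_0=\mu^0,\qquad\mu_\theta=\mu^{T_{R(\theta)}}\quad\text{with }R(\theta)=R_0+\sqrt{\log(1/\theta)}\quad(0<\theta\le1/2).
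\]
To extend it, let $X\sim\mu_{1/2}$. For $h\in[0,1]$, let $W(h)$ be the free energy of the process $1-h(1-X_t)$. The finite-time free energies are $b$-Lipschitz in $h$, so they converge uniformly and $W$ is continuous. We have $W(0)=0$ and $W(1)\ge c+4\delta$. Let $h_*$ be the largest solution of $W(h)=c+2\delta$. For $\theta\in[1/2,1]$, let $\mu_\theta$ be the law of $1-h(\theta)(1-X_t)$, where $h(\theta)$ decreases affinely from $1$ to $h_*$.

Applying a fixed function to each coordinate preserves \eqref{H1} and \eqref{H2}. By Lemma \ref{lem:cont} and Proposition \ref{prop:mixing}, the family therefore has the given profile. By \eqref{eq:free}, \eqref{eq:constrained} and the choice of $h_*$,
\[
 V(0)\le c+\delta<c+2\delta=V(1)<V(\theta)\qquad(0<\theta<1).
\]
Thus $\Theta_{\min}=\{0\}$ and $V$ is discontinuous at $0$. For $\theta_t=1/(t+2)$, \eqref{eq:constrained} gives $\liminf_t-t^{-1}\log\Z_t^{\theta_t}\ge c+4\delta$, so exponential continuity fails.

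Finally, split $[0,1/2]$ at $e^{-(c+4\delta)t}$. Use $\Z_t^\theta\le1$ on the left part and \eqref{eq:constrained} on the right part, where $R(\theta)=O(\sqrt t)$. We obtain
\[
 \int_0^{1/2}\Z_t^\theta\,d\theta\le e^{-(c+4\delta)t+O(\sqrt t)}.
\]
On $[1/2,1]$, the function $-t^{-1}\log\Z_t^\theta$ converges uniformly to the continuous function $V$. Its minimum there is $c+2\delta$, attained only at $1$. Hence the posterior converges to the point mass at $1$.
\end{proof}

\begin{remark}[Other observations and priors]
Constant data are not essential. Changing the observation from $1$ to $y$ changes every $\log\Z_t^\theta$ by at most $b\int_0^t(1-y_u)\,du$. So for any ergodic $\nu$ on $\cX$ with $b\int(1-y_0)\,d\nu<\delta/2$, we still have $\Theta_{\min}=\{0\}$ and $\pi_t([0,1/2]\mid y)\to0$ almost surely. Reparametrizing by the distribution function gives a counterexample for any prescribed non-atomic, fully supported prior on $[0,1]$. In discrete time, the loss $b|x_0-y_0|$ is, up to a constant, the negative log-likelihood of additive Laplace noise. The posterior in the example is then an ordinary Bayesian posterior for a misspecified model.
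\end{remark}

\section{Discussion}\label{sec:discussion}

For a single model, \eqref{H1} is enough for the free energy to exist. For a family, a common $\alpha$ makes the free energy lower semicontinuous. The opposite semicontinuity can fail, and Theorem \ref{thm:main} says when the mixing coefficients rule this out. When $\Sigma=\infty$ and $\log\gamma(\ell)=o(\ell)$, the constant in the condition $\min V<\kappa$ of Theorem \ref{thm:positive} is also sharp, since $c+\delta$ can be taken arbitrarily close to $\kappa$ in the example.

The results have three limitations. First, the equivalence assumes that $\alpha-1$ and $\gamma$ have exponential rates. For oscillating profiles, Theorems \ref{thm:positive} and \ref{thm:example} leave some cases open, such as $\kl<b\le\ku$ with $\Sigma=\infty$. Second, a profile prescribes the coefficients only at large separations, and the value of $\ell_0$ in the example depends on the profile and on $b$. Third, the example is misspecified. We do not know whether a family with a common profile can be inconsistent when the data come from one of its members through a channel with bounded log-likelihood, and the loss is the negative log-likelihood of that channel.

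\appendix
\section{Deferred proof}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:holder}]
Put $\alpha=1+25\epsilon\le5/4$. By approximation with simple functions, we may assume that each $\cG_i$ is finite, and we discard null atoms. We use induction on $n$, the case $n=1$ being trivial.

\emph{Step 1: reduction to bounded functions.} Let $F_1,\dots,F_n\ge0$ maximize $M=\E\prod_iF_i$ subject to $\|F_i\|_\alpha=1$, and suppose that $M>1$. The equality case of H\"older's inequality gives
\[
 MF_i^{\alpha-1}=\E\Big[\prod_{j\ne i}F_j\,\Big|\,\cG_i\Big]\le(1+\epsilon)^2\,\E\prod_{j<i}F_j\ \E\prod_{j>i}F_j\le(1+\epsilon)^2.
\]
Here we used the hypothesis twice on each atom of $\cG_i$, and then the induction hypothesis. It follows that $F_i\le e^{2/25}$ and $1=\E F_i^\alpha\le(1+\epsilon)^2\E F_i$. So $G_i=F_i/\E F_i$ satisfies $0\le G_i\le5/4$ and $\E G_i=1$. We will show that $\E\prod_iG_i\le\prod_i\|G_i\|_\alpha$, which contradicts $M>1$.

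\emph{Step 2: a lower bound on covariances.} Put $P_m=G_1\cdots G_m$, $z_m=\E P_m$ and $U_m=5/4-G_m$, with $P_0=1$. Then $U_m\ge0$, and
\[
 P_m=\tfrac54P_{m-1}-P_{m-1}U_m,\qquad\E[P_{m-1}U_m]\le\tfrac{1+\epsilon}4z_{m-1}.
\]
In particular, $z_{m-1}\le2z_m$. We claim that if $H\ge0$ is $\cG_k$-measurable and $m<k$, then
\begin{equation}\label{eq:lll}
 -\Cov(P_m,H)\le\epsilon^{k-m}z_m\,\E H.
\end{equation}
This is trivial for $m=0$. By induction on $m$,
\begin{align*}
 -\Cov(P_m,H)&=-\tfrac54\Cov(P_{m-1},H)+\Cov(P_{m-1}U_m,H)\\
 &\le\big(\tfrac54\epsilon+\tfrac{1+\epsilon}4\big)\epsilon^{k-m}z_{m-1}\,\E H.
\end{align*}
The factor in parentheses is below $1/2$, so \eqref{eq:lll} follows.

\emph{Step 3: a quadratic bound.} Put $h_i=G_i-1$ and $\sigma_i^2=\E h_i^2$. Since $P_{k-1}=1+\sum_{j<k}P_{j-1}h_j$,
\[
 z_k-z_{k-1}=\sum_{j<k}\E[P_{j-1}h_jh_k].
\]
Fix $j<k$. For $F$ measurable with respect to $\bigvee_{i\le j}\cG_i$ and $H$ measurable with respect to $\cG_k$, let
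\[
 B(F,H)=(1+\epsilon^{k-j})\,\E F\,\E H-\E[FH].
\]
By hypothesis, $B$ is integration against a nonnegative measure on pairs of atoms. Using $\E h_k=0$ and $-h_jh_k\le(h_j^2+h_k^2)/2$, we get
\[
 \E[P_{j-1}h_jh_k]=-B(P_{j-1}h_j,h_k)\le\tfrac12B(P_{j-1}h_j^2,1)+\tfrac12B(P_{j-1},h_k^2).
\]
By the hypothesis and by \eqref{eq:lll}, respectively,
\[
 B(P_{j-1}h_j^2,1)\le(1+\epsilon)\epsilon^{k-j}z_{j-1}\sigma_j^2,\qquad
 B(P_{j-1},h_k^2)\le(1+\epsilon)\epsilon^{k-j}z_{j-1}\sigma_k^2.
\]
Since $z_{j-1}\le2^{k-j}z_{k-1}$, it follows that $z_k/z_{k-1}\le1+\sum_{j<k}(2\epsilon)^{k-j}(\sigma_j^2+\sigma_k^2)$. Therefore
\[
 \log z_n\le\frac{4\epsilon}{1-2\epsilon}\sum_i\sigma_i^2\le5\epsilon\sum_i\sigma_i^2.
\]
On the other hand, Taylor's theorem on $[0,5/4]$ gives $\E G_i^\alpha\ge1+\frac25\alpha(\alpha-1)\sigma_i^2$. Using $\sigma_i^2\le1$ and $\log(1+x)\ge x/2$ on $[0,1]$, we obtain
\[
 \log\|G_i\|_\alpha\ge\tfrac15(\alpha-1)\sigma_i^2=5\epsilon\sigma_i^2.
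\]
Hence $z_n\le\prod_i\|G_i\|_\alpha$, as required.
\end{proof}

\end{document}
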